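# How Fast Can Ranks Flow? Sharp Spectral Laws for Deep Attention on Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series enter a Transformer with very low rank, and the rank of the hidden state grows with depth. Yu et al. (2025) named this phenomenon *flow-of-ranks* and bounded it for one residual attention layer. Their bound allows $h$ heads to multiply the rank by $h+1$, but their matching example uses unbounded logits, which the bound excludes. We determine the worst-case flow through a whole stack of such layers, under their bounds on the weights and with tokens of bounded norm. After $D$ layers, the spectrum can stay flat up to an index of order $h^{5/4}D^{3/4}$, and no further. Beyond it, the decay exponent rises by one each time the index is multiplied by $hD$, so the tail is log-normal. Explicit networks attain this law up to constant factors at every index polynomial in $D$. They attain it up to logarithmic factors even on a scalar time series with a rank-one embedding.

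## 1 Introduction

Time series foundation models embed short patches of a signal in a wide hidden space. Yu et al. (2025) showed that the resulting matrices have low numerical rank, and that this makes attention layers compressible. Deeper layers see inputs of higher rank. To explain this, their Theorem 4 bounds the singular values after one residual attention layer, and they give an example to show that the bound is tight.

That result leaves two questions open. The upper bound assumes bounded query–key products, whereas the example sends them to infinity. Can a bounded layer really multiply the rank by $h+1$? Moreover, an input that is worst for one layer need not be producible by the layers before it. How much rank can a whole network build from a low-rank input?

We answer both questions with matching upper and lower bounds; see Appendix A for related work. Our contributions are as follows.

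1. **One budget for all heads.** Every head of a bounded layer factors through the same feature map. As a result, the *sum* of the output singular values beyond index $hj$ is $O(\sqrt h)$ times the $(j+1)$st input singular value. This is sharp. (See Section 2.)
2. **The sharp flow-of-ranks.** We give a product formula for the largest possible $j$th singular value of a deep hidden state, and we construct networks that attain it. (See Section 3.)
3. **The rank of a layer.** The worst-case number of principal components needed at layer $\ell$ grows like $\ell^{3/2}$. We also find the exact exponent of the $\varepsilon$-rank for every polynomially small $\varepsilon$. (See Section 4.)

All proofs are in the appendices.

## 2 From One Input to Many Heads

Let $U\in\mathbb R^{d\times L}$ have columns (tokens) $u_1,\dots,u_L$, and let $d=hd_h$. A head has a value matrix $V\in\mathbb R^{d_h\times d}$ and a logit matrix $A=W_Q^\top W_K/\sqrt{d_h}$. It outputs $VUP$, where
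$$
P_{kq}=\frac{\exp(u_k^\top Au_q)}{\sum_{k'}\exp(u_{k'}^\top Au_q)} .
$$
We call $u_q$ the query token and $u_k$ the key token. The matrix $\mathrm{MH}(U)$ stacks the outputs of the $h$ heads. A layer is **bounded** if $\|A\|_2\le1$ and $\|V\|_2\le1$ in every head. These are the weight hypotheses of Yu et al.'s Theorem 4(1).

That theorem also assumes $\sigma_1(U)=1$, which forces the mean squared token norm to be at most $d/L$. We assume only that each token lies in the unit ball, in line with their Theorem 3. Our upper bounds therefore cover their setting, while our examples satisfy the token-wise condition and have $\sigma_1(U)\asymp\sqrt L$. We write
$$s_j(U)=\sigma_j(U)/\sqrt L,$$
and use $C,c>0$ for absolute constants unless stated otherwise.

**Theorem 1.** *Let $h\ge1$ and $j\ge0$. For a bounded layer and an input $U$ with tokens in the unit ball, write $Y=\mathrm{MH}(U)$.*

1. ***(Heads share one budget.)*** *We always have*
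$$\sum_{k>hj}\sigma_k(Y)\le C\sqrt h\,\sigma_{j+1}(U).$$
2. ***(The budget can be spent.)*** *For some such layer and input,*
$$\sigma_{2h(j+1)}(Y)\ge \frac{c\,\sigma_{j+1}(U)}{(j+1)\sqrt h}>0 .$$
*Hence the first statement is sharp for every $h$ and $j$.*

See Appendix B for the proof. The estimate behind Yu et al.'s theorem is $\sigma_{hj+1}(Y)\le e^2h\,\sigma_{j+1}(U)$. Theorem 1 replaces $h$ by $\sqrt h$, and it replaces a single singular value by the entire tail.

Their tightness example therefore has no bounded counterpart. Let $h\ge2$, and let $U$ have $r<d_h$ singular values equal to $1$ and the rest negligible. Their example makes the $hr$th singular value of $U+Y/\sqrt D$ of order $1/\sqrt D$. For a bounded layer, Theorem 1 with $j=0$ shows that it is $O(1/(r\sqrt{hD}))$.

## 3 Flow-of-ranks: The Sharp Law

We now stack $D$ layers, each with its own weights, using the residual scaling of Yu et al.:
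$$
U_{t+1}=U_t+D^{-1/2}\,\mathrm{MH}_t(\hat U_t),\qquad 0\le t<D. \tag{1}
$$
The tokens of $U_0$ lie in the unit ball, and $\hat U$ replaces each token $u$ by $u/\max\{1,\|u\|\}$. This pre-normalization lets us avoid any assumption on the hidden states. It is never active in our examples, which are therefore also examples for the unnormalized network.

For a layer index $\ell\le D$, define
$$
T=\ell\sqrt{h/D},\qquad M=h\ell,\qquad J=\sqrt h\,T^{3/2}=\frac{h^{5/4}\ell^{3/2}}{D^{3/4}} .
$$
Here $T$ bounds the distance that a token can travel, and $M$ counts the heads used so far. Our main result says that the worst-case spectrum is
$$
\mathcal E(j)=\frac1{\sqrt j}\prod_{i\ge0}\min\Big\{1,\frac{JM^i}{j}\Big\}. \tag{2}
$$

**Theorem 2.** *Consider networks (1) with bounded layers.*

1. ***(Ranks cannot flow faster.)*** *Let $h\le D$, $T\ge1$ and $\operatorname{rank}U_0\le r$, and put $K=C\max\{J,r\}$. For all $d$, $L$ and $j$,*
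$$
s_j(\hat U_\ell)\le\frac1{\sqrt j}\prod_{i\ge0}\min\Big\{1,\frac{K(4M)^i}{j}\Big\}.
$$
*In particular, $s_j(\hat U_\ell)\le C_m\mathcal E(j)$ whenever $r\le J$ and $j\le M^m$.*
2. ***(Ranks can flow this fast.)*** *Fix an integer $m\ge1$. Let $D$ be sufficiently large in terms of $m$, let $h\le\sqrt D$, and let $D^{3/4}\le\ell\le D$. For every $j\le M^m$, there are a network of sufficient width and an input of rank $O_m(\log D)$ and length $O_m(j)$ such that*
$$s_j(U_\ell)\ge c_m\mathcal E(j).$$
*All hidden tokens have norm at most $1/2$, and $s_1(U_\ell)\ge c_m$.*

See Appendices C and D for the proof. The condition $h\le\sqrt D$ is weaker than the condition $\sqrt D\ge2e^2h$ in Yu et al.'s theorem.

On a log–log plot, $\mathcal E$ has slope $-1/2$ up to $J$. This is the slowest decay that bounded tokens permit. The slope is then $-3/2$ up to $JM$, $-5/2$ up to $JM^2$, and so on. To leading order, $\log\mathcal E(j)$ is $-(\log j)^2/(2\log M)$ when $\log j/\log M$ is large.

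The slopes have a simple explanation. A network can use its $M$ heads to turn $n$ directions into $Mn$ directions. But a bounded attention matrix has bounded nuclear norm, so carrying $n$ directions costs a factor $1/n$ in amplitude. Each successive multiplication of the rank costs more than the last.

The input of logarithmic rank can be replaced by a univariate series with a linear embedding.

**Theorem 3.** *In Theorem 2(2) with $\ell=D$, one can take $U_0=e\,x^\top$ for a unit vector $e$ and a scalar series $x\in\mathbb R^L$, and obtain*
$$s_j(U_D)\ge\mathcal E(j)/(\log D)^{C_m}.$$
*All hidden tokens lie in the unit ball, and $s_1(U_D)\ge c_m$.*

See Appendix E for the proof. Our value of $J$ uses the logit scale $\|A\|_2\le1$. The shape of the upper bound persists at every scale, even if only the queries and keys are bounded.

**Theorem 4.** *Replace $\|A\|_2\le1$ by the condition that $\|W_Qu\|\,\|W_Ku'\|\le\beta\sqrt{d_h}$ for all tokens $u,u'$ entering the head. Then Theorem 2(1) holds with $J$ replaced by $e^{2\beta}M^{3/2}/\sqrt D$.*

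See Appendix C for the proof.

## 4 Using the Law: What Rank Does a Layer Need?

Yu et al. let the rank of a compressed model grow as a power of the layer index, and they treat the exponent as a hyperparameter. For the hidden state of one sequence, the worst case is indeed a power law. Below, the $\varepsilon$-rank is the number of $j$ with $s_j>\varepsilon$. When $s_1\asymp1$, as in our examples, this agrees with their relative $\varepsilon$-rank up to a constant factor in $\varepsilon$.

**Corollary 1.** *Take the worst case over bounded networks and inputs of rank at most $J$.*

1. ***(Principal components.)*** *Let $D$ be large, $h\le\sqrt D$, $D^{3/4}\le\ell\le D$ and $J\le k\le JM/2$. The best rank-$k$ approximation of $\hat U_\ell$ has worst-case root-mean-square token error*
$$\Theta\Big(\frac{h^{5/4}\ell^{3/2}}{k\,D^{3/4}}\Big).$$
2. ***(Numerical rank.)*** *Fix $h$ and $a>0$, and let $\varepsilon=D^{-a}$. The worst-case $\varepsilon$-rank of $\hat U_D$ is $\Theta_{a,h}(D^{R(a)})$, where*
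$$R(a)=\min_{m=0,1,2,\dots}\frac{2a+m^2+m/2}{2m+1}.$$
*Inputs of rank one attain $D^{R(a)-o(1)}$. As $a\to\infty$, we have $R(a)=\sqrt{2a}-\frac14+o(1)$.*

See Appendix F for the proof. The algebraic rank is limited only by $(h+1)^D\operatorname{rank}U_0$ in a direct count, and the token norms alone bound the $\varepsilon$-rank by $\varepsilon^{-2}=D^{2a}$. The true exponent grows like $\sqrt{2a}$. By Theorem 4, any fixed logit scale raises it by less than $1/4$.

## 5 Conclusion

We have determined how far the flow-of-ranks bound of Yu et al. can be improved for bounded tokens, both for one layer and for a deep stack. Like their theorem, our results concern one sequence passing through attention layers without MLPs, masks or additive position biases. The principal subspace may vary between sequences, so the upper bounds do not by themselves compress the weights. The constants are large, and we make no claim about trained models. The sharp value of $J$ at large logit scales remains open.

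## A Related Work

### A.1 Rank across Depth

The closest result is Theorem 4 of Yu et al. (2025). Much of the other literature follows Dong et al. (2021) and asks how fast rank can be lost. Cirrincione (2026) studies the generic increase of algebraic rank under residual attention. We know of no earlier matching bounds on the growth of numerical rank through many layers.

### A.2 Spectra of Attention Matrices

Nait Saada et al. (2024) and Li and Yao (2026) describe the spectrum of one attention matrix under random or idealized scores. Sui et al. (2026) bound its approximation rank in terms of the dimension and size of the query–key interaction. Our bounds are dimension-free and concern the hidden state that many attention matrices build together.

### A.3 Borrowed Techniques

Feature expansions of the unnormalized exponential kernel are standard (Choromanski et al., 2021; Wright and Gonzalez, 2021). The tensor feature map in Lemma 1, and its use for analytic activations, come from Shalev-Shwartz et al. (2011) and Zhang et al. (2016). We apply it to the softmax together with its denominator.

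Our constructions use heads as neurons, as Huben and Morris (2023) do, and they use the residual stream as memory, as Giannou et al. (2023) do. They also use Gray codes, uncomputation (Bennett, 1973) and Cantor encodings (Siegelmann and Sontag, 1995).

## B Proof of Theorem 1

The upper bound rests on a factorization of $P$ whose right factor does not depend on the weights.

**Lemma 1.** *There is a map $\varphi$ from the unit ball of $\mathbb R^d$ to a Hilbert space, bounded by $C$ and $C$-Lipschitz, with the following property. Put $\Phi(U)=L^{-1/2}[\varphi(u_1)\cdots\varphi(u_L)]$. If the tokens lie in the unit ball and $\|A\|_2\le1$, then $P=\Psi^\top\Phi(U)$ for some $\Psi$ with $\|\Psi\|_F\le C$.*

*Proof.* Let $R=1.05$ and $\varphi(u)=\bigoplus_{n\ge0}R^{-n}u^{\otimes n}$. This map is bounded. It is Lipschitz because $\|u^{\otimes n}-v^{\otimes n}\|\le n\|u-v\|$.

Consider sequences $f=(f_n)$ with $f_n\in(\mathbb R^d)^{\otimes n}$ and $\|f\|_R=\sum_nR^n\|f_n\|<\infty$. They form a Banach algebra under $(fg)_n=\sum_if_i\otimes g_{n-i}$. The evaluation $f(u)=\sum_n\langle f_n,u^{\otimes n}\rangle$ is multiplicative. It equals $\langle\psi,\varphi(u)\rangle$ for $\psi=\bigoplus R^nf_n$, and $\|\psi\|\le\|f\|_R$.

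Let $\bar u$ be the mean token, $t=\|\bar u\|$, and $\kappa_k=A^\top(u_k-\bar u)$. Since the $\kappa_k$ have mean zero,
$$
LP_{kq}=\frac{e^{\langle\kappa_k,u_q\rangle}}{1+z(u_q)},\qquad z(u)=\sum_{n\ge2}\frac{\mathbb E_k\langle\kappa_k,u\rangle^n}{n!}.
$$
We have $\|\kappa_k\|\le1+t$ and $\mathbb E_k\|\kappa_k\|^2\le1-t^2$. Maximizing over $t$ gives, for $n\ge2$,
$$
\mathbb E_k\|\kappa_k\|^n\le(1+t)^{n-1}(1-t)\le\frac{2^n}{n}\Big(1-\frac1n\Big)^{n-1}\le\frac{2^{n-1}}n .
$$
Thus $\|z\|_R\le\sum_{n\ge2}2.1^n/(2n\cdot n!)<0.96$, and the Neumann series gives $\|(1+z)^{-1}\|_R\le25$. The numerator has norm at most $e^{2.1}$. Hence $LP_{kq}=\langle\psi_k,\varphi(u_q)\rangle$ with $\|\psi_k\|\le25e^{2.1}$. Take $\Psi=L^{-1/2}[\psi_1\cdots\psi_L]$. ∎

All our examples use two elementary identities. Let $\Omega_N=\{\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$. The *sign* of $y\in\Omega_N$ is the sum of its entries. Let $y'$ be uniform on $\Omega_N$, with sign $\xi'$. For $y\in\Omega_N$, $\gamma\in\{0,\pm1\}$ and $\beta>0$,
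$$
\frac{\mathbb E\,y'e^{\beta\langle y,y'\rangle}}{\mathbb E\,e^{\beta\langle y,y'\rangle}}=\lambda_Ny,\qquad
\frac{\mathbb E\,\xi'e^{\beta\gamma\xi'}}{\mathbb E\,e^{\beta\gamma\xi'}}=\gamma\tanh\beta,\qquad
\lambda_N=\frac{\sinh\beta}{N-1+\cosh\beta}. \tag{3}
$$
Note that $\lambda_N<1$, and that $\lambda_N\asymp1/N$ for fixed $\beta$. We take $d_h$ as large as needed, so each logit matrix we use has rank at most $d_h$ and can be written as $W_Q^\top W_K/\sqrt{d_h}$. Primes mark the key token.

*Proof of Theorem 1.* **The upper bound.** Write $U=U'+U''$, where $\operatorname{rank}U'\le j$ and $\|U''\|_2=\sigma_{j+1}(U)$. By Lemma 1, head $i$ outputs $V_iU'P_i+V_iU''\Psi_i^\top\Phi(U)$.

The first terms stack to a matrix of rank at most $hj$. The second terms stack to $G\Phi(U)$, where $\|G\|_F\le C\sqrt h\,\sigma_{j+1}(U)$. The nuclear norm of $G\Phi(U)$ is at most $\|G\|_F\|\Phi(U)\|_F$. Weyl's inequality completes the argument.

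**The lower bound.** Let $N=2(j+1)$ and $\beta=1/8$. For each $(y,w)\in\Omega_N\times\Omega_h$, take the unit token $\frac12(y,w,\xi,\xi y)$, padded with zeros, where $\xi$ is the sign of $w$. Give head $i$ the logit $\beta(\langle y,y'\rangle+w_i\xi')$ and the value $\frac12\xi'y'$. This layer is bounded.

The softmax is a product distribution on $(y',w')$. By (3), the output token is $\frac12\lambda_N\tanh(\beta)\,w\otimes y$. Hence $s_{hN}(Y)\asymp N^{-1}(hN)^{-1/2}$, while $0<s_{j+1}(U)\le(j+1)^{-1/2}$. ∎

## C Proof of Theorem 2(1) and Theorem 4

Tokens move slowly, so nearby layers share a feature map just as the heads of one layer do. We exploit this in an induction over Schatten quasi-norms.

For $a>0$, write $\|X\|_{[a]}=(\sum_j\sigma_j(X)^{1/a})^a$. Thus $[1/2]$ is the Frobenius norm, $[1]$ is the nuclear norm, and $\sigma_j(X)\le j^{-a}\|X\|_{[a]}$. We use Hölder's inequality for Schatten classes, and the subadditivity of $\sum_j\sigma_j^p$ for $0<p\le1$ (McCarthy, 1967), in the form
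$$
\|XY\|_{[a+a']}\le\|X\|_{[a]}\|Y\|_{[a']},\qquad
\Big\|\sum_{i=1}^nX_i\Big\|_{[a]}\le n^a\max_i\|X_i\|_{[a]}. \tag{4}
$$
The first holds for all $a,a'>0$, and the second for $a\ge1$.

*Proof of Theorem 2(1).* Put $\eta=D^{-1/2}$, $\tau=\eta\sqrt h\le1$, $X_t=U_t/\sqrt L$ and $\hat X_t=\hat U_t/\sqrt L$. Define
$$N_m=\max_{t\le\ell}\|\hat X_t\|_{[m+1/2]},$$
so that $N_0\le1$.

**One feature map per block.** Each head outputs tokens of norm at most $1$, so a layer moves a token by at most $\tau$. Projection onto the unit ball is $1$-Lipschitz. Hence $\Phi_t=\Phi(\hat U_t)$ satisfies $\|\Phi_{t+1}-\Phi_t\|_F\le C\tau$.

Split the first $\ell$ layers into $B=\lceil\ell/b\rceil$ blocks of at most $b=\lceil1/\tau\rceil$ consecutive layers. Since $T\ge1$, we have $B\le2T$ and $hbB\le2M$.

For a block starting at $t_0$, let $\Theta$ be the vertical stack of $\Phi_{t_0}$ and the scaled increments $\sqrt b\,(\Phi_{t+1}-\Phi_t)$ within the block. Then $\|\Theta\|_F^2\le C+Cb^2\tau^2\le C'$. By telescoping, every $t$ in the block satisfies
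$$\Phi_t=S_t\Theta,\qquad S_t=[\,I,\ b^{-1/2}I,\ \dots,\ b^{-1/2}I,\ 0,\dots,0\,],\qquad\|S_t\|_2\le\sqrt2 .$$

**The recursion.** Pad each value matrix with zero rows so that it is $d\times d$. By Lemma 1, a block, or any initial part of one, changes $X$ by
$$\eta\Big(\sum_{t,i}V_{t,i}\hat X_t\Psi_{t,i}^\top S_t\Big)\Theta .$$
Let $m\ge1$. The sum has at most $hb$ terms, each of $[m]$-norm at most $CN_{m-1}$. By (4), the change has $[m+\frac12]$-norm at most $C\eta(hb)^mN_{m-1}$. Summing over blocks and using $\eta M\sqrt T=J$, we get, for all $t\le\ell$,
$$
\|X_t-X_0\|_{[m+1/2]}\le C\eta\sqrt B\,(hbB)^mN_{m-1}\le C'J(2M)^{m-1}N_{m-1}. \tag{5}
$$
Hölder's inequality gives $\|X_0\|_{[m+1/2]}\le r^m$. Also, $\hat X_t$ is $X_t$ times a diagonal contraction. One more use of (4) yields
$$N_m\le\max\{(3r)^m,\ C''J(4M)^{m-1}N_{m-1}\}.$$
By induction, $N_m\le\prod_{i<m}K(4M)^i$. Therefore
$$s_j(\hat U_\ell)\le j^{-1/2}\prod_{i<m}\frac{K(4M)^i}j\qquad\text{for every }m\ge0. \tag{6}$$
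The factors increase with $i$, so we may choose $m$ to keep exactly those below $1$. ∎

*Proof of Theorem 4.* After rescaling queries against keys, the logits of a head are $\langle a_k,b_q\rangle$ with $\|a_k\|^2,\|b_q\|^2\le\beta$. The features $\bigoplus_na^{\otimes n}/\sqrt{n!}$ show that the matrix $(e^{\langle a_k,b_q\rangle})$ has nuclear norm at most $Le^\beta$. Its column sums are at least $Le^{-\beta}$, so $\|P\|_{[1]}\le e^{2\beta}$.

Now $X_t-X_0$ is a sum of at most $M$ terms of the form $\eta V\hat XP$. By (4),
$$\|X_t-X_0\|_{[m+1/2]}\le\eta e^{2\beta}M^{m+1/2}N_{m-1}.$$
This gives (5) with the new value of $J$, and the rest of the proof is unchanged. ∎

## D Proof of Theorem 2(2)

The network builds a tensor product in stages. Each stage multiplies the dimension by up to a constant times $M$, using two sources that mirror Appendix C. A factor of about $T$ comes from changing one coordinate of the query between blocks of layers. A factor of about $M/T$ comes from letting the heads within a block read different coordinates.

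Constants in this appendix depend only on $m$. Unused heads and layers have $V=0$. By switching off fewer than half of the heads, we may assume that $h$ is a power of two and $j\le(2M)^m$. This changes $\mathcal E(j)$ by a bounded factor. With $\tau=\sqrt{h/D}$, the hypotheses give
$$
\tau\le D^{-1/4},\qquad\max\{h,D^{1/4}\}\le T\le J\le M\le T^3. \tag{7}
$$
Let $b$ be the power of two in $[1/\tau,2/\tau)$. A *round* consists of $b$ layers, so we may use up to $T/2$ rounds.

**Step 1: The tokens.** Let $B_*$ be the largest power of two not exceeding $c_0T$, where $c_0\le1/2$ is chosen in Step 5. Put $n_*=B_*hb$, so that $n_*\asymp M$ and $n_*\le M$. Round $j$ up to a power of two. For large $D$, we can write
$$j=n_1n_2\cdots n_S,\qquad n_1\le n_*,\quad n_2=\dots=n_S=n_*,\quad 1\le S\le m+1 .$$

Each factor $n$ is handled by one stage. For that stage, set $B=\min\{n,B_*\}$ and $Q=n/B$, so that $Q\le hb\le2T^2$. Write $B$ as a product of two powers of two, and $Q$ as a product of four, all of size $O(\sqrt T)$.

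For each of these six factors $N_t$, introduce a *digit* $y_t\in\Omega_{N_t}$. We call the first two digits *slow* and the other four *fast*. A digit is determined by its sign $\xi_t$ and by $\log_2N_t$ *index bits* in $\{\pm1\}$. Number the index bits of each stage $z_1,z_2,\dots$, beginning with those of the slow digits.

There is one token for each choice of all $6S$ digits and of one extra sign $\xi_0$. Thus $L=2^{6S+1}j$, and these variables are independent for a uniformly random token.

**Step 2: Arithmetic within a token.** Reserve some coordinates in each head's block. Embed a *control vector* $\zeta$ in them isometrically, as $h^{-1/2}(\zeta,\dots,\zeta)$. A $\pm1$-valued function $F$ of the token is *stored at amplitude $\alpha$* if one coordinate of $\zeta$ equals $\alpha F$.

Let $\rho\in(0,1)$ be a small constant. The input stores $1$, $\xi_0$ and every $\xi_t$ at amplitude $\rho$. It stores the bit $z_i$ of each stage at amplitude $\rho2^{-i}$. All other coordinates are zero, so the input has rank $O(\log D)$.

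Let $\|a\|,\|v\|\le\rho$. Give every head the logit $\langle a,\zeta\rangle\xi_0'$ and the value $v\xi_0'$. This is a bounded layer, and it acts as a *neuron*:
$$
\zeta\leftarrow\zeta+\tau v\tanh\langle a,\zeta\rangle. \tag{8}
$$
Neurons perform the following three operations exactly.

*Rescaling.* A neuron that reads and writes one coordinate maps the amplitude $\alpha\le\rho$ to $\alpha+\vartheta\tau\rho\tanh(\rho\alpha)$, for any $\vartheta\in[-1,1]$. It can therefore multiply $\alpha$ by any number within $\tau\rho^2/2$ of $1$. Changing an amplitude by a factor of at most $2^i$, where $i\ge1$, takes $O(i)$ rounds.

*Multiplying.* For $F,G\in\{\pm1\}$ and $\theta=\rho^2/3$, checking the three cases gives
$$
\tanh(\theta(F+G+1))=\tfrac14(\tanh3\theta+\tanh\theta)(F+G+1)+\tfrac14(\tanh3\theta-3\tanh\theta)FG .
$$
The last coefficient is nonzero, and $F=\tanh(\theta F)/\tanh\theta$. So if $F$ and $G$ are stored at amplitude $\rho$, then $FG$ is a fixed linear combination of four neuron outputs. By cycling through these four neurons $O(b)$ times, we can add $\pm\rho FG$ to another coordinate. Each cycle adds an equal share, and within a cycle the coordinate moves by at most $4\rho$.

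*Updating.* Suppose $\mu$ is stored at amplitude $\rho$. We can replace it by $\mu z_i$ in $O(i)$ rounds. First raise $z_i$ to amplitude $\rho$, and write $\rho\mu z_i$ into an empty coordinate. Then clear the old coordinate by subtracting $\rho(\mu z_i)z_i$, and lower $z_i$ again.

**Step 3: Making the digits readable.** For each digit $y_t$, store the $N_t$ functions $\xi_t\prod_{i\in I}z_i$ at amplitude $\rho/\sqrt{N_t}$, where $I$ ranges over the subsets of its index bits. These functions are the entries of $Hy_t$, where $H$ is the Walsh–Hadamard matrix. The stored block is therefore an isometric image of $\rho y_t$.

Each function takes one multiplication (of $\xi_t$ by $1$), $O(\log M)$ updates and one rescaling. The total is $O(\sqrt T\log^2M)$ rounds, which is $o(T)$ by (7). We also store the product of the signs of all $6S$ digits at amplitude $\rho$, using $O(1)$ further rounds.

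**Step 4: One stage.** Call a digit *old* if it belongs to a completed stage, and let $n'$ be the product of the sizes of the old digits. We maintain an $n'$-dimensional subspace, the *register*, on which the token has orthonormal coordinates
$$
\alpha\Big(\bigotimes_{t\text{ old}}y_t\Big)\prod_{t\text{ not old}}\xi_t,\qquad0<\alpha\le\rho. \tag{9}
$$
Step 3 provides this with $n'=1$ and $\alpha=\rho$. The second-moment matrix of (9) is $\alpha^2I/n'$. Hence the hidden state has $s_{n'}\ge\alpha/\sqrt{n'}$.

Consider a stage with $n=BQ$. Let $\mu$ run through the $B$ functions obtained by multiplying the two slow signs by a product of slow index bits. We store them one at a time at amplitude $\rho$, in Gray-code order. That order uses the update by $z_i$ exactly $B/2^i$ times. The entire sequence therefore takes $O(1+\sum_iiB2^{-i})=O(B)$ rounds.

While each $\mu$ is stored, we spend one round writing. Let $k$ index one of the $Q$ entries of $\bigotimes_{t\text{ fast}}y_t$, so that $k$ selects one entry $k_t$ of each fast digit. A head assigned to $k$ uses the logit
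$$
\beta\sum_{t\text{ old}}\langle y_t,y_t'\rangle+\beta\sum_{t\text{ not old}}\gamma_t\xi_t',\qquad\beta=\frac{\rho^2}{6m+6},
$$
where

- $\gamma_t=\mu$ for the first slow digit, and $\gamma_t=1$ for the second;
- $\gamma_t=(y_t)_{k_t}$ for a fast digit;
- $\gamma_t=\xi_t$ for a digit of a later stage.

Each of the $6S$ terms is a bilinear form in the two tokens, of norm at most $\beta/\rho^2$. Hence $\|A\|_2\le1$. The value matrix copies the register isometrically into coordinates of the head's block that are reserved for the pair $(\mu,k)$.

The softmax is a product distribution over the digits of the key. By (3), the head outputs
$$
\alpha\Lambda\Big(\bigotimes_{t\text{ old}}y_t\Big)\,\mu\,\Big(\bigotimes_{t\text{ fast}}y_t\Big)_k\ \prod_{t\text{ later}}\xi_t. \tag{10}
$$
Here $\Lambda$ is $\prod_{t\text{ old}}\lambda_{N_t}$ times a bounded power of $\tanh\beta$. Thus $\Lambda\le1$ and $\Lambda\asymp1/n'$.

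We share the round equally among the $Q$ indices.

- If $Q\le h$, each index receives $h/Q$ heads for $b$ layers. The result is an isometric copy of (10), multiplied by $b\sqrt{h/(QD)}\ge Q^{-1/2}$.
- If $Q>h$, each index receives one head for $hb/Q$ layers. The multiplier is $hb/(Q\sqrt D)\ge\sqrt h/Q$.

By scaling down the value matrices, we make the multiplier exactly
$$g=\min\{B^{-1/2},\ Q^{-1/2},\ \sqrt h/Q\}.$$

The vector of all $B$ functions $\mu$ is $\sqrt B$ times an orthogonal image of $\bigotimes_{t\text{ slow}}y_t$. So the outputs for all pairs $(\mu,k)$ together form a new register (9), of dimension $n'n$. Its amplitude is $\alpha_{\rm new}=\alpha\Lambda g\sqrt B\le\alpha$.

We claim that
$$g/\sqrt Q=\min\{n^{-1/2},\ Q^{-1},\ \sqrt h\,Q^{-3/2}\}\asymp\min\{n^{-1/2},Jn^{-3/2}\}=\mathcal E(n).$$
If $Q=1$, then $n\le T\le J$ and both minima equal $n^{-1/2}$. If $Q>1$, then $B\asymp T$, so $\sqrt h\,Q^{-3/2}\asymp Jn^{-3/2}$. The term $Q^{-1}$ is then redundant up to a constant: it is at least $\sqrt h\,Q^{-3/2}$ when $Q\ge h$, and at least $(TQ)^{-1/2}\asymp n^{-1/2}$ when $Q\le h\le T$. This proves the claim, and so
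$$
\frac{\alpha_{\rm new}}{\sqrt{n'n}}\asymp\frac{\alpha}{\sqrt{n'}}\cdot\frac{\mathcal E(n)}{n'}. \tag{11}
$$

**Step 5: Norms, depth and spectrum.** At every layer, a token consists of $O(m)$ orthogonal pieces, each of norm at most $5\rho$. These pieces are the stored signs, the groups of index bits, the digit blocks, the working coordinates and the registers. Choose $\rho$ so that all token norms are at most $1/2$. The stored constant gives $s_1\ge\rho$.

The construction uses $o(T)+O(B_*)$ rounds, with implied constants independent of $c_0$. Choose $c_0$ so that this is at most $T/2$ for large $D$.

By (11), the first stage leaves $\alpha/\sqrt{n_1}\asymp\mathcal E(n_1)$. Each later stage multiplies the ratio $\alpha/\sqrt{n'}$ by a quantity of order $JM^{-3/2}/n'$. Since $J\le M$, definition (2) gives
$$\mathcal E(Mn')=\mathcal E(n')\,JM^{-3/2}/n'.$$
Also $\mathcal E(n_*n')\asymp\mathcal E(Mn')$, because only boundedly many factors in (2) differ from $1$. By induction, the last register certifies $s_j(U_\ell)\ge c_m\mathcal E(j)$. ∎

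## E Proof of Theorem 3

We encode the bits of each token in one real number. The first half of the network decodes them, so accurately that the construction of Appendix D can follow.

Take the network of Theorem 2(2) for $\ell'=\lfloor D/\log^2D\rfloor$, with $m+1$ in place of $m$, and keep its $h$, $\tau$ and $\rho$. Replacing $D$ by $\ell'$ as the layer index changes $J$, $M$ and $\mathcal E(j)$ by factors $(\log D)^{O(1)}$.

The tokens of this network are indexed by all strings $z\in\{\pm1\}^p$, where $p=O(\log D)$. Its input stores $1$ and the bits $z_i$, at amplitudes in $[D^{-O(1)},\rho]$. Adding unused bits repeats every token equally often, which changes neither the dynamics nor $s_j$. We may therefore assume $p\asymp\log D$.

**The series.** Put $w=\sum_{i\le p}3^{-i}z_i$, and place $x=\rho(1+w)$ in a new control coordinate. This input has rank one. A layer with $A=0$ reads the mean token, and the mean of $x$ is $\rho$. In one round we write the constant $\rho$ into its coordinate. In a second round we subtract it from $x$, leaving $\rho w$.

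Using $w$ in place of $\xi_0$, we obtain the neurons (8) with $\tanh$ replaced by
$$g_p(\theta)=\frac{\mathbb E\,we^{\theta w}}{\mathbb E\,e^{\theta w}}=\sum_{i\le p}3^{-i}\tanh(3^{-i}\theta).$$
As $p\to\infty$, this converges in $C^1$ to an odd analytic function $g_\infty(\theta)=\theta/8-\theta^3/240+O(\theta^5)$.

**A sign detector.** For a small constant $\kappa>0$, define
$$f(\omega)=\tfrac{1+\kappa}2g_\infty(\rho\omega)-g_\infty(\rho\omega/2)=\frac{\kappa\rho\omega}{16}-\frac{(3+4\kappa)(\rho\omega)^3}{1920}+O(\omega^5).$$
Then $f'(0)>0$. Apply the implicit function theorem to $f(\omega)/\omega$, viewed as a function of $\omega^2$ and $\kappa$. For small $\kappa$, it shows that $f$ has a first positive zero $\omega_*<\rho/2$, with $f'(\omega_*)<0$.

Two successive neurons, one for each term of $f$, act on a coordinate as $G(\omega)=\omega+\tau\rho f_D(\omega)$. Here $f_D$ is odd. Since $\tau\to0$ and $p\to\infty$, we have $f_D\to f$ in $C^1[-1,1]$. Hence there are constants $\delta_0,c>0$ such that, for large $D$:

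- $G$ is increasing, and $G(\omega)\ge(1+c\tau)\omega$ on $[0,\omega_*-\delta_0]$;
- $G$ has a fixed point $\omega_D$ in $[\omega_*-\delta_0,\omega_*+\delta_0]$, and $G'\le1-c\tau$ on that interval.

Let $\delta=\exp(-c_1\tau D/\log D)$ for a small constant $c_1$. Since $\tau D\ge\sqrt D$, the number $\delta$ is smaller than every fixed power of $1/D$ for large $D$. If $D^{-O(1)}\le|\omega|\le\omega_*/2$, then $O(\tau^{-1}\log(1/\delta))$ iterations of $G$ bring $\omega$ within $\delta$ of $\omega_D\operatorname{sign}\omega$.

**Decoding.** Suppose $z_1,\dots,z_{i-1}$ are stored with errors at most $\delta D^{O(1)}$. The remainder $w-\sum_{i'<i}3^{-i'}z_{i'}$ has sign $z_i$ and modulus at least $3^{-i}/2\ge D^{-O(1)}$. Up to an error $\delta D^{O(1)}$, it is a linear functional of $\zeta$ of norm $D^{O(1)}$.

One neuron therefore writes into an empty coordinate a number of sign $z_i$ and of modulus between $D^{-O(1)}$ and $\tau$. The detector turns this number into $\omega_Dz_i$, with error at most $\delta$.

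We then rescale to the required amplitude as in Appendix D, using $g_p$ in place of $\tanh$. This takes $O(\tau^{-1}\log D)$ layers. Each is $(1+\tau)$-Lipschitz on that coordinate, so the error is at most $\delta D^{O(1)}$. Errors do not accumulate across bits, because the detector resets them.

For small $c_1$, decoding all $p$ bits takes at most $D/2$ layers. For small $\rho$, all tokens stay in the unit ball.

**Running the construction.** Now apply the $\ell'$ layers of Appendix D, which ignore the leftover coordinate $\rho w$. Suppose every token is perturbed by at most $\Delta$. In a bounded layer, the logits then change by at most $2\Delta$, each column of $P$ changes by at most $4\Delta$ in $\ell_1$, and each head output changes by at most $5\Delta$. So the layer increases the largest token error by a factor of at most $1+5\tau$.

The final token error is at most
$$\delta D^{O(1)}\exp(5\tau D/\log^2D)=D^{-\omega(1)},$$
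that is, smaller than every fixed power of $1/D$. This also bounds the change in $s_j$, whereas $\mathcal E(j)\ge D^{-O(1)}$. The remaining layers are idle. ∎

## F Proof of Corollary 1

**Principal components.** The squared error is $\sum_{j>k}s_j^2$. By (6) with $m=1$, it is at most $CJ^2/k^2$. For the lower bound, apply Theorem 2(2) with $j=2k\le M^2$. The squared error is then at least $ks_{2k}^2\ge cJ^2/k^2$.

**Numerical rank.** For fixed $h$ and $\ell=D$, we have $J\asymp D^{3/4}$ and $M\asymp D$. By (6),
$$s_j\le C_{m,h}\,D^{m^2/2+m/4}\,j^{-m-1/2}.$$
Solving $s_j>D^{-a}$ for $j$ and minimizing over $m$ gives the upper bound.

The same computation gives $\mathcal E(D^{R(a)})\asymp D^{-a}$. Since $\sqrt j\,\mathcal E(j)$ is nonincreasing, we have $\mathcal E(\theta j)\ge\theta^{-1/2}\mathcal E(j)$ for $\theta\le1$. Now apply the lower bounds at $j=\lfloor\theta D^{R(a)}\rfloor$. For Theorem 2(2), take $\theta$ to be a small constant. For Theorem 3, take it to be a sufficiently large power of $1/\log D$.

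Finally, substituting $u=2m+1$ gives
$$R(a)=\min_{u\text{ odd}}\Big(\frac{2a}u+\frac{u-1}4\Big)=\sqrt{2a}-\frac14+O(a^{-1/2}).\qquad∎$$
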